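# Level spacings at the soft edges of the chiral Gaussian unitary ensemble: Optimal rates of convergence under smooth unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme levels of the chiral Gaussian unitary ensemble approach their soft edge limit at the slow rate $N^{-2/3}$. We show that their spacings can be made to converge much faster. We consider $n$ levels, $\nu$ zero modes and no massive flavours, at the outer edge ($N\asymp n$), at the inner edge ($N\asymp\min(n,\nu)$), and in the hard-to-soft transition ($N=\nu/2$). After an explicit change of variable, the distribution of the $k$th spacing, with $k$ fixed, converges in total variation at the rate $N^{-2}$. We compute the leading correction. No unfolding that is smooth on a mesoscopic scale does better, and rescaling the levels by a constant gives only $N^{-2/3}$. For the spacing ratios and cross-ratios of a fixed number of levels, suitable unfoldings give the rates $N^{-10/3}$ and $N^{-14/3}$. These are optimal in the same class for the joint law of sufficiently many levels, in the hard-to-soft transition and whenever $\nu/n\to0$.

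## 1. Introduction

Before level spacings can be compared with a universal prediction, one has to choose the variable in which they are measured. Many such choices, called unfoldings, have the same limit but different finite size errors. This matters most at a soft edge, where the errors are large.

The soft edge limit of unitary ensembles is the Airy process [1, 2], whose first spacing was computed in [3, 4]. The largest eigenvalue of an $n\times n$ matrix converges at the rate $n^{-2/3}$ [5, 6, 7]. Bornemann [8, 9, 10] obtained higher corrections for the Gaussian and Laguerre ensembles and for the hard-to-soft transition of [11]. Building on Shinault and Tracy [12], he found, in each order he computed, a linear combination of derivatives of the limit law with polynomial coefficients. Kernel expansions to all orders are given in [13, 14], see also [15].

Our motivation is the study by Akemann, Gorski and Kieburg [16] of consecutive spacings in the chiral Gaussian unitary ensemble ($\chi$GUE). They followed the first spacing from the hard to the soft edge as $\nu$ grows, and introduced a $\nu$-dependent unfolding to compare the level densities. They identified the rate $n^{-2/3}$ as the obstacle to an accurate simulation of the soft edge spacing, and estimated that $n=10^5$ would be needed.

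In the present article we determine how far this rate can be improved. With $N$ the effective size defined in Section 2, the results are:

| Observable | Variable | Rate |
|---|---|---|
| $k$th spacing | levels times the best constant | $N^{-2/3}$ |
| $k$th spacing | best smooth unfolding | $N^{-2}$ |
| spacing ratios | best smooth unfolding | $N^{-10/3}$ |
| cross-ratios | best smooth unfolding | $N^{-14/3}$ |

Here "smooth" means that the unfolding varies on a scale of at least $N^\delta$ edge spacings, for some $\delta>0$. The number of levels considered is fixed, and all upper bounds are uniform in $n$ and $\nu$. The first two lower bounds hold for each single spacing. The last two are proved for the joint law of sufficiently many levels, in the hard-to-soft transition and for $\nu/n\to0$. We are not aware of an earlier rate better than $N^{-2/3}$ for these observables.

The reason is that the finite size corrections are products of the vector fields $t^m\partial_t$, each carrying a factor $N^{-(2m+1)/3}$. Spacings do not see $m=0$, ratios do not see $m\le1$, and cross-ratios do not see $m\le2$. An unfolding removes the terms that are linear in the remaining fields. We prove that it cannot remove the first quadratic term.

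Several ingredients come from elsewhere. Our variable is Langer's turning point variable [17], and a nonlinear change of variable also simplifies the kernels in [9]. The vector field form of the corrections is the multi-level version of the structure in [8, 9, 10, 12]. We derive it with Sato's Schur function expansion of tau functions [18]. The closest analogues of our results concern the circular unitary ensemble. There Forrester and Shen [19] found a spacing correction of the same form as ours, and Nishigaki [20] found that the ratio converges as $n^{-4}$ rather than $n^{-2}$.

In Section 2 we expand the kernel, and in Section 3 the joint law of the first levels. Section 4 contains the improved rates and Section 5 the lower bounds. We conclude in Section 6. The constants are evaluated in the Appendix.

## 2. Transition from the Laguerre- and Bessel- to the Airy-Kernel

### 2.1 Three soft edges in one variable

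The levels $x_j>0$ of the $\chi$GUE have a joint density proportional to
$$\prod_{i<j}(x_j^2-x_i^2)^2\prod_{j=1}^n x_j^{2\nu+1}e^{-x_j^2},\qquad\nu\ge0 .$$
Massless flavours only shift $\nu$. The Bessel process is the limit of the points $2\sqrt n\,x_j$ as $n\to\infty$, and we also call its points $x_j$. Put $\lambda=x^2$ and $\lambda_\pm=(\sqrt{n+\nu}\pm\sqrt n)^2$. We treat three cases together.

| Case | $\lambda_0$ | $a$ | $b$ | $N$ |
|---|---|---|---|---|
| outer edge | $\lambda_+$ | $1$ | $\lambda_-/\lambda_+$ | $\lambda_+(1-b)^2/2\asymp n$ |
| inner edge | $\lambda_-$ | $\lambda_-/\lambda_+$ | $1$ | $\nu(1-a)^2/2\asymp\min(n,\nu)$ |
| Bessel process | $\nu^2$ | $0$ | $1$ | $\nu/2$ |

Throughout, $N\to\infty$ and $\epsilon=N^{-1/3}$. Error terms are uniform in $n$ and $\nu$. For measures they refer to the total variation norm $\|\cdot\|$.

Define $y$, $\zeta$ and $t$ by
$$\lambda=\lambda_0\frac{1-by}{1-ay},\qquad \frac23\zeta^{3/2}=\int_0^y\sqrt v\,\omega(v)\,dv,\qquad t=N^{2/3}\zeta,\tag{1}$$
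where $\omega(y)=(1-ay)^{-2}(1-by)^{-1}$. The function $\zeta=y+O(y^2)$ is continued analytically to negative $y$. Beyond $y=\pm1/2$ we hold $t$ constant, so that $t$ is monotone in $x$ and $|t|\le CN^{2/3}$. The levels are labelled from the edge, $t_1\ge t_2\ge\cdots$.

For the Bessel process and $|y|\le1/2$, the quantity $-\frac2{3\pi}\operatorname{sgn}(t)|t|^{3/2}$ is exactly the unfolding of [16, Section 2]. Thus (1) composes that unfolding with the inverse of the one used there for the Airy-kernel.

Writing $\zeta=z^2$ and $y=u^2$ defines an odd function $u(z)=z+O(z^3)$. Our constants will be its Grunsky coefficients,
$$\log\frac{u(z)-u(w)}{z-w}=\sum_{i,j\ge0}B_{ij}z^iw^j .\tag{2}$$

### 2.2 Reduction to the Airy equation

Let $\phi_j$ be the positive multiple of $\lambda^{\nu/2}e^{-\lambda/2}L_j^{(\nu)}(\lambda)$ of unit norm. The Laguerre recurrences give
$$2\lambda\,\frac{df_\pm}{d\lambda}=(\lambda_\pm-\lambda)f_\mp,\qquad f_\pm=\phi_n\pm\phi_{n-1}.$$
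In the three cases, take for $f_1$ and $f_2$ suitable constant multiples of the entries of $(f_-,f_+)$, $(f_+,f_-)$ and $(J_\nu(x),xJ_\nu'(x))$, respectively. Möbius maps preserve the Christoffel–Darboux form. In the variable $y<1$ the correlation kernel is therefore
$$\pm\frac{f_1(y)f_2(y')-f_2(y)f_1(y')}{y-y'},\qquad \frac{df_1}{dy}=N\omega f_2,\quad \frac{df_2}{dy}=N\omega yf_1 .\tag{3}$$

On $[0,1)$ we have $(f_1f_2)'=N\omega(f_2^2+yf_1^2)$, and $f_1f_2\to0$ as $y\to1$. Hence $f_1f_2<0$ there, and $|f_1|$ and $|f_2|$ decrease. The level density is $N\omega|f_2^2-yf_1^2|\le(f_1f_2)'$. Consequently
$$\mathbb P(\text{a level lies in }(y,1))\le|f_1f_2|(y),\qquad 0\le y<1.\tag{4}$$

With $\varrho=(y/\zeta)^{1/4}$, the vector $\Psi=(\varrho f_1,f_2/\varrho)^T$ satisfies
$$\frac{d\Psi}{d\zeta}=(N\mathsf M+\mathsf S_0)\Psi,\qquad \mathsf M=\begin{pmatrix}0&1\\ \zeta&0\end{pmatrix},\quad \mathsf S_0=\frac{d\log\varrho}{d\zeta}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
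The coefficients are analytic and uniformly bounded near a fixed disc $|\zeta|\le\zeta_0$.

We remove the perturbation order by order, as in [17]. Suppose that it starts with a traceless term $N^{-j}\mathsf S_j$. The gauge transformation $\exp(N^{-j}\varphi\mathsf M)\exp(N^{-j-1}\mathsf X)$, with $\mathsf X$ traceless, replaces $\mathsf S_j$ by
$$\mathsf S_j-(\varphi\mathsf M)'+[\mathsf M,\mathsf X].$$
The commutators $[\mathsf M,\mathsf X]$ exhaust the analytic traceless matrices $\mathsf S$ with $\operatorname{tr}\mathsf{SM}=0$. It thus suffices to solve $2\zeta\varphi'+\varphi=\operatorname{tr}\mathsf S_j\mathsf M$, which is done by a power series. At the first step $\varphi=0$.

For any $J$ we obtain in this way a real analytic matrix $\mathsf R(\zeta)=1+O(1/N)$ with $\det\mathsf R=1$, such that
$$\Psi=\mathsf R\,\mathsf d\,Y,\qquad \mathsf d=\operatorname{diag}(\epsilon^{-1/2},\epsilon^{1/2}),\qquad \frac{dY}{dt}=\left[\begin{pmatrix}0&1\\t&0\end{pmatrix}+O(N^{-J})\right]Y$$
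on $|t|\le t_*=\zeta_0N^{2/3}$.

Write $Y=\alpha(t)\mathbf{Ai}+\beta(t)\mathbf{Bi}$, where $\mathbf{Ai}=(\mathrm{Ai},\mathrm{Ai}')^T$ and $\mathbf{Bi}=(\mathrm{Bi},\mathrm{Bi}')^T$. With $Y_*=\sup|Y|$ we have
$$|\alpha'|\le CN^{-J}Y_*|\mathbf{Bi}|,\qquad|\beta'|\le CN^{-J}Y_*|\mathbf{Ai}|,\qquad|\beta(t_*)|\le CY_*|\mathbf{Ai}(t_*)| .$$
Integrating $\alpha$ from $0$ and $\beta$ from $t_*$ gives $Y=\alpha(0)\mathbf{Ai}+O(N^{1-J}Y_*)$ on $[-t_*,t_*/2]$. Since $|f_1|$ and $|f_2|$ decrease, $|Y(t)|\le CN^{1/3}|Y(0)|$ for $t\ge0$. For $J\ge2$ these bounds imply $Y_*\le CN^{1/3}|\alpha(0)|$. Hence
$$Y=\alpha(0)\,[\mathbf{Ai}+O(N^{2-J})]\quad\text{on }[-t_*,t_*/2].\tag{5}$$
The differential equation gives the same estimate for the first derivative.

### 2.3 Expansion of the kernel

Let $\mathsf E=\operatorname{diag}(1/\varrho,\varrho)\,\mathsf R$ and $\dot y=dy/d\zeta$. A bounded analytic matrix $\mathsf V$ is defined by
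$$\frac{(\zeta-\zeta')\sqrt{\dot y(\zeta)\dot y(\zeta')}}{y(\zeta)-y(\zeta')}\,\mathsf E(\zeta)^{-1}\mathsf E(\zeta')=1+(\zeta-\zeta')\mathsf V(\zeta,\zeta').$$
By (3) and (5), for $|t|,|t'|\le N^{1/3}$ the kernel in the variable $t$ is
$$K(t,t')=\gamma\Big[K_{\rm Ai}(t,t')+\epsilon^2\det\big(\mathsf d\,\mathbf{Ai}(t),\,\mathsf V(\epsilon^2t,\epsilon^2t')\,\mathsf d\,\mathbf{Ai}(t')\big)+O(N^{3-J})\Big].\tag{6}$$
Here $\gamma=\pm\alpha(0)^2$ and $K_{\rm Ai}(t,t')=\det(\mathbf{Ai}(t),\mathbf{Ai}(t'))/(t-t')$.

Put $A_i=(-d/dt)^i\mathrm{Ai}$. The Airy equation gives
$$tA_i=A_{i+2}+iA_{i-1}.\tag{7}$$
We expand $\mathsf V$ in its Taylor series and eliminate the powers of $t$ and $t'$ with (7). Then $A_i(t)A_j(t')$ appears with a coefficient $\epsilon^{i+j+1}(c^0_{ij}+O(\epsilon^3))$. The error comes from $\mathsf R-1$ and from the last term of (7).

To find $c^0_{ij}$ we may therefore set $\mathsf R=1$ and $\epsilon=1$, and substitute $t\to z^2$ and $\mathbf{Ai}(t)\to(1,-z)^T$, and likewise for $t'$ with $w$. Then $\mathsf E\,\mathbf{Ai}$ becomes $\sqrt{z/u}\,(1,-u)^T$ and $\dot y$ becomes $uu'/z$. This yields
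$$\frac1{z+w}+\sum_{i,j}c^0_{ij}z^iw^j=\frac{\sqrt{u'(z)u'(w)}}{u(z)+u(w)} .\tag{8}$$

It remains to find $\gamma$. On $L^2(d\lambda)$ the kernel is the spectral projection onto $H<0$, where
$$H=\lambda^{-1}\big[-(\lambda\partial_\lambda)^2+P(\lambda)\big].$$
For finite $n$ one takes $P=(\lambda-\lambda_-)(\lambda-\lambda_+)/4$, and $H\phi_j=(j-n+\frac12)\phi_j$. For the Bessel process one takes $P=(\nu^2-\lambda)/4$, and $H$ is diagonalised by the Hankel transform. In all cases $P\,(d\log\lambda)^2=t\,dt^2$. Near the edge, a positive multiple of $H$ therefore acts on $L^2(dt)$ as
$$\widetilde H=h_2(\zeta)\big[-\partial_t^2+t+\epsilon^2h_1(\zeta)\partial_t+\epsilon^4h_0(\zeta)\big],$$
with uniformly bounded analytic $h_i$ and $h_2(0)=1$.

Let $\chi$ be a fixed smooth bump of unit norm, translated to $t=-T_0$ with $T_0=N^{1/6}$. On its support the coefficients of $\widetilde H+T_0$ are bounded, with all their derivatives. Thus, for every $j$,
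$$\|(1-K)\chi\|_{L^2}\le T_0^{-j}\|(\widetilde H+T_0)^j\chi\|_{L^2}=O(T_0^{-j}).$$
The same holds for $K_{\rm Ai}$, the projection onto $-\partial_t^2+t<0$. Moreover $\int\chi A_i=O(T_0^{-j})$, by integration by parts with $\mathrm{Ai}=T_0^{-j}(-\partial_t^2+t+T_0)^j\mathrm{Ai}$. Testing (6) against $\chi(t)\chi(t')$ now gives $\gamma=1+O(N^{3-J})$.

Taking $J$ large, we have shown that for every $M$ and all $|t|,|t'|\le N^{1/3}$,
$$K(t,t')=K_{\rm Ai}(t,t')+\sum_{i+j\le2M}c_{ij}A_i(t)A_j(t')+O(\epsilon^M),\qquad c_{ij}=\epsilon^{i+j+1}\big(c_{ij}^0+O(\epsilon^3)\big).\tag{9}$$
By (4) and (5), we also have $\mathbb P(t_1\ge\log N)=O(\epsilon^M)$.

## 3. Joint Distribution of the First Levels

### 3.1 The Airy process

For a kernel $K$ and $t_1>\dots>t_k$ put
$$q[K]=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{(t_k,\infty)^l}\det[K(t_i,t_j)]_{i,j=1}^{k+l}\,dt_{k+1}\cdots dt_{k+l}.\tag{10}$$
For a correlation kernel this is the joint density of the $k$ largest points. We write $q=q[K_{\rm Ai}]$, and $\langle\cdot\rangle$ for averages in the Airy process.

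For all processes considered here, the number of points in an interval is a sum of independent Bernoulli variables [21]. The number of Airy points in $(-s,\infty)$ has mean $\frac2{3\pi}s^{3/2}+O(1)$ and variance $O(\log s)$ [22]. Bennett's inequality and the decay of $K_{\rm Ai}(t,t)$ give, for every $A$,
$$\mathbb P_{\rm Ai}(t_k<-s)\le C_{A,k}e^{-As^{3/2}},\qquad \mathbb P_{\rm Ai}(t_1>s)\le Ce^{-s^{3/2}}.\tag{11}$$

The derivatives of $q$ decay as well. The Airy-kernel is the Gram kernel of the functions $\mathrm{Ai}(t+\cdot)\in L^2(0,\infty)$. For $t\ge-T$ and $T\geq1$, their $j$th derivatives have squared norm at most $C_jT^{j+1/2}e^{-t_+}$, where $t_+=\max(t,0)$. Gram's inequality in (10) then bounds each derivative of $q$ by $O(e^{CT^{3/2}})$, with an absolute constant $C$. Interpolating between this bound and (11) with the Gagliardo–Nirenberg inequality on unit cells gives
$$\partial^\alpha q=O\big(e^{-c\max_i|t_i|^{3/2}}\big),\tag{12}$$
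with an absolute constant $c>0$.

We introduce the vector fields and their adjoints,
$$D_m=\sum_{i=1}^kt_i^m\partial_i,\qquad L_m\phi=-\sum_{i=1}^k\partial_i(t_i^m\phi),\qquad[L_m,L_l]=(m-l)L_{m+l-1}.$$
Suppose that $\phi$ satisfies (12), that $F$ is smooth for $t_1>\dots>t_k$, and that $F$ and $D_mF$ are polynomially bounded. Then
$$\int F\,L_m\phi=\int(D_mF)\,\phi .\tag{13}$$
Indeed, $D_m\log(t_i-t_{i+1})$ is a polynomial, so cut-offs at small spacings can be removed without boundary terms.

For $\mathbf m=(m_1\le\dots\le m_l)$ we write $L_{\mathbf m}=L_{m_1}\cdots L_{m_l}$. Its *weight* is $|\mathbf m|=\sum_i(2m_i+1)$. Each commutator lowers the weight by three.

### 3.2 Finite rank corrections as vector fields

For an arbitrary polynomial $c=\sum c_{ij}z^iw^j$ let
$$K_c=K_{\rm Ai}+\sum c_{ij}A_i\otimes A_j,\qquad \sigma_c=\frac1{z+w}+c .$$
We call $\sigma_c$ the symbol of $K_c$. For a partition $\mu=(i_1,\dots,i_l\,|\,j_1,\dots,j_l)$ in Frobenius notation, let $c_\mu=\det[c_{i_\alpha j_\beta}]$. With the Schur functions $s_\mu$, regarded as polynomials in the power sums $\mathsf p_1,\mathsf p_2,\dots$, put
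$$\tau_c=\sum_\mu c_\mu s_\mu .$$
The minors $c_\mu$ are linearly independent functions of $c$, so the $\tau_c$ span all symmetric functions. By the Cauchy–Binet formula, $q[K_c]$ is a linear combination of the $c_\mu$ with coefficients independent of $c$. Hence there is a linear map $\Pi$ with $\Pi\tau_c=q[K_c]$.

We use the classical identity
$$\tau_c=\frac{\det[\sigma_c(z_\alpha,w_\beta)]}{\det[(z_\alpha+w_\beta)^{-1}]}\qquad\text{at}\quad\mathsf p_d=\sum_\alpha\big(z_\alpha^d-(-w_\alpha)^d\big),\tag{14}$$
valid for any number of pairs $(z_\alpha,w_\alpha)$. To recall its proof, let $\mathsf C$ be the Cauchy matrix in the denominator. The right side equals $\sum_\mu c_\mu G_\mu$, where the $G_\mu$ are the minors of $G_{ij}=\sum_{\alpha,\beta}z_\alpha^iw_\beta^j(\mathsf C^{-1})_{\beta\alpha}$. Cauchy's determinant with one more row and column gives
$$1+(\xi+\eta)\sum_{i,j}G_{ij}\xi^i\eta^j=\prod_\alpha\frac{(1+\xi w_\alpha)(1+\eta z_\alpha)}{(1-\xi z_\alpha)(1-\eta w_\alpha)} .$$
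This is the generating function of the hook functions $s_{(i|j)}$. Giambelli's formula then gives $G_\mu=s_\mu$, see [23, Section I.3].

Now let $Q_{2m}=t^m$ and $Q_{2m+1}=-t^m\partial_t$, and vary $K_c$ in the direction $[Q_d,K_c]$. For even $d$ the determinants in (10) do not change. For $d=2m+1$ each changes by $-\sum_i\partial_i(t_i^m\det)$. The integrated variables give no boundary terms, since the determinant vanishes at coinciding points. Thus $q[K_c]$ changes by $0$ or by $L_mq[K_c]$, respectively.

We next compute the change of $\tau_c$. The commutators $[t,K_{\rm Ai}]$ and $[-\partial_t,K_{\rm Ai}]$ have the polynomial symbols $z-w$ and $1$. By (7), left multiplication by $t$ and $-\partial_t$ acts on polynomial symbols as $z^2+\partial_z$ and $z$. Right multiplication acts as $w^2+\partial_w$ and $-w$. By Leibniz's rule, $[Q_d,K_c]$ has the polynomial symbol
$$(z^d-(-w)^d)\,\sigma_c+\cdots,$$
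where the omitted terms raise the degree by at most $d-3$. Here $1/(z+w)$ has degree $-1$.

As a matrix, this variation of $c$ has the form $\mathsf e+\mathsf Ac+c\mathsf B$ with fixed $\mathsf e,\mathsf A,\mathsf B$. The derivative of a minor in such a direction is a linear combination of minors. So $\tau_c$ changes by $P_d\tau_c$ for a linear operator $P_d$. By (14), $P_d$ is multiplication by $\mathsf p_d$, plus terms that raise the degree by at most $d-3$. Comparing the two computations gives
$$\Pi P_{2m}=0,\qquad\Pi P_{2m+1}=L_m\Pi .$$

For $d_1\le\dots\le d_l$, the monomial $\mathsf p_{d_1}\cdots\mathsf p_{d_l}$ differs from $P_{d_1}\cdots P_{d_l}1$ by terms whose degree is lower by at least three. Induction on the degree yields
$$\Pi(\mathsf p_{d_1}\cdots\mathsf p_{d_l})=\begin{cases}L_{\mathbf m}q,&d_i=2m_i+1\text{ for all }i,\\0,&\text{some }d_i\text{ is even},\end{cases}\tag{15}$$
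up to a linear combination of terms $L_{\mathbf m'}q$ with $|\mathbf m'|\le\sum_id_i-3$.

Finally, we insert (8) in (14), degree by degree. Both determinants are then of Cauchy type. Since $u$ is odd, their quotient is
$$\tau_{c^0}=\exp\Big(\frac12\sum_{i,j\ge1}B_{ij}\mathsf p_i\mathsf p_j\Big).\tag{16}$$

For the coefficients in (9), the part of $\tau_c$ of degree $d$ is $O(\epsilon^d)$. For $d\le2M$ it equals $\epsilon^d$ times the corresponding part of (16), up to $O(\epsilon^{d+3})$. Hence $q[K_c]=\sum d_{\mathbf m}L_{\mathbf m}q$ is a finite sum with $d_{\mathbf m}=O(\epsilon^{|\mathbf m|})$. As (16) has no linear terms, for weights up to $2M$ we have more precisely
$$d_{(m)}=O(\epsilon^{2m+4}),\qquad d_{(m,m)}=\kappa_m+O(\epsilon^{4m+5}),\qquad\kappa_m=\tfrac12B_{2m+1,2m+1}\,\epsilon^{4m+2}.\tag{17}$$

### 3.3 The error in total variation

Let $T=(A\log N)^{2/3}$, with $A$ to be chosen. Let $\widetilde K$ be the true kernel on $(-T,\log N)^2$, extended by zero to $(-T,\infty)^2$. The number of levels in $(-T,\log N)$ is a Bernoulli sum with mean at least $cT^{3/2}$. It is therefore smaller than $k$ with probability $O(N^{-c'A})$. So the law of $(t_1,\dots,t_k)$ is within $O(\epsilon^M+N^{-c'A})$ of $q[\widetilde K]$, restricted to $-T<t_k<\dots<t_1<\log N$.

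To compare $q[\widetilde K]$ with $q[K_c]$, let $\Delta=K_c-\widetilde K$. In (10) we multiply the kernels by $e^{t_++t'_+}$ and integrate against $e^{-2t_+}dt$, which has mass at most $2T$. Then $\widetilde K$ is positive semidefinite with diagonal at most $C\sqrt T$, and $\Delta$ is bounded by some $\eta=O(N^2\epsilon^M)$.

For complex $|s|\le1/(T\eta)$, expand an $l\times l$ determinant of $\widetilde K+s\Delta$ into complementary minors. The inequalities of Gram and Hadamard bound it by
$$\sum_j\binom lj^2(C\sqrt T)^{l-j}\Big(\frac{\sqrt l}T\Big)^j\le4^l\Big[(C\sqrt T)^l+\Big(\frac{\sqrt l}T\Big)^l\Big].$$
Summing (10) gives $q[\widetilde K+s\Delta]=O(N^{C'A})$, with $C'$ absolute. By the Schwarz lemma,
$$q[K_c]-q[\widetilde K]=O(T\eta N^{C'A}).$$
The region has volume $O(\log^kN)$, and outside it $q[K_c]$ is controlled by (12). We first choose $A$ and then $M$ large. Neither choice depends on $k$.

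We arrive at
$$\operatorname{Law}(t_1,\dots,t_k)=\sum_{|\mathbf m|<16}d_{\mathbf m}L_{\mathbf m}q+O(\epsilon^{16})\tag{18}$$
for each fixed $k$. The coefficients are independent of $k$ and satisfy (17). Comparing total masses shows that we may take $d_\emptyset=1$.

## 4. Asymptotic Analysis of Spacings and Their Ratios

We consider three families of observables of $(t_1,\dots,t_k)$:

- $r=1$: the spacings $t_i-t_{i+1}$;
- $r=2$: the ratios $(t_i-t_{i+1})/(t_{i+1}-t_{i+2})$;
- $r=3$: the cross-ratios of four consecutive levels.

They determine the configuration up to translations, affine maps and Möbius maps, respectively. Let $\mathcal I_r[\phi]$ be the image of a signed measure $\phi$ under the $r$th family. That family is annihilated by $D_0,\dots,D_{r-1}$, so (13) gives
$$\mathcal I_r[L_m\phi]=0\qquad\text{for }m<r.\tag{19}$$
Only multi-indices with all entries at least $r$ survive in (18). Among those of length at least two, only $(r,r)$ has weight below $4r+4$.

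### 4.1 The $k$th spacing

Let $p_k$ be the density of $t_k-t_{k+1}$ in the Airy process. On spacing densities, $L_1$ acts as $p\mapsto-(sp)'$. We apply (17)–(19) to $k+1$ levels. The law of $t_k-t_{k+1}$ is then
$$p_k-(d_{(1)}+\kappa_1)(sp_k)'+\kappa_1(s^2p_k)''+O(\epsilon^8).$$
Since $|t|\le C\epsilon^{-2}$, the expansion (18) can also be integrated against the spacing. The mean is the Airy mean times $1+d_{(1)}+\kappa_1+O(\epsilon^8)$. Rescaling to unit mean therefore cancels the term $(sp_k)'$. With the value of $B_{33}$ from the Appendix, we obtain our first main result.

**Theorem 1.** *Fix $k\ge1$ and consider any of the three cases of Section 2.1. Let $\bar p_{k,N}$ be the law of $t_k-t_{k+1}$ in the variable (1), and $\bar p_k$ its Airy counterpart, both rescaled to unit mean. Then, in total variation and uniformly in $n$ and $\nu$,*
$$\bar p_{k,N}(s)=\bar p_k(s)-\frac{7a^3+48a^2b-ab^2+4b^3}{1125\,N^2}\,\frac{d^2}{ds^2}\big[s^2\bar p_k(s)\big]+O(N^{-8/3}).\tag{20}$$

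For the Bessel process the coefficient is $-16/(1125\nu^2)$. At the outer edge with $\nu=0$ it is $-7/(4500n^2)$. For the size $n=50$ simulated in [16], this is about $-6\times10^{-7}$.

### 4.2 Smooth unfoldings, ratios and cross-ratios

A *smooth unfolding of exponent $\delta>0$* is a family of deterministic maps $g$ of the variable $t$, which may depend on $n$ and $\nu$, such that
$$g'(0)>0,\qquad|g^{(j)}(t)|\le C_jN^{-\delta(j-1)}g'(0)\quad\text{for }j\ge2,\ |t|\le\log N.\tag{21}$$
Elsewhere $g$ only has to be measurable. Any function of $\zeta$ with bounded derivatives, and with first derivative bounded below by a positive constant, qualifies with $\delta=2/3$. So do its positive multiples. The flat unfolding $|t|^{3/2}$ is singular at the edge and is not in this class.

Suppose that $g(0)=0$ and $g'(0)\to1$, and fix $J>\max(5,6/\delta)$. On the window $|t|\le\log N$,
$$g(t)=t+v(t),\qquad v(t)=\sum_{m=1}^Je_mt^m+O(N^{-6}),$$
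and the error bound holds for three derivatives. Here $|e|=\max_m|e_m|\to0$ and $v'\to0$ uniformly. By (12) and (18), we may cut $v$ off smoothly outside $|t|\le\frac12\log N$ at a cost $O(\epsilon^{16})$.

Let $\phi$ satisfy (12), and consider its image under $t\mapsto t+\theta v(t)$ for $0\le\theta\le1$. Its $\theta$-derivative is the image of
$$-\sum_i\partial_i\Big(\frac{v(t_i)}{1+\theta v'(t_i)}\,\phi\Big).$$
Its second derivative therefore has norm $O((|e|+N^{-6})^2)$. Taylor's formula and (18) give
$$\operatorname{Law}\big(g(t_1),\dots,g(t_k)\big)=\Big(1+\sum_me_mL_m\Big)\sum_{\mathbf m}d_{\mathbf m}L_{\mathbf m}q+O(|e|^2+\epsilon^{16}).\tag{22}$$

Fix $r\in\{1,2,3\}$. Take $e_m=\epsilon^{2m+4}\hat e_m$ for $r\le m\le2r-1$, with $\hat e_m$ bounded, and $e_m=0$ otherwise. We reorder the products in (22) using the commutation relations.

Compared with (18), the coefficient of each ordered product $L_{\mathbf m}$ changes by $O(\epsilon^{|\mathbf m|+3})$. So (17) remains valid. A product of two or more fields contributes to a single field only through a commutator. Hence the new coefficient of $L_m$ is $d_{(m)}+e_m+O(\epsilon^{2m+7}|\hat e|)$, where the last term is linear in $\hat e$.

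Setting these coefficients to zero for $r\le m\le2r-1$ gives a linear system $(1+O(\epsilon^3))\hat e=O(1)$. It has a bounded solution, and we call the resulting coefficients $e_m^*$. They satisfy $|e^*|^2=O(\epsilon^{4r+8})$. The single fields with $m\ge2r$ have coefficients $O(\epsilon^{4r+4})$. Applying (19), we obtain the following.

**Theorem 2.** *In each case of Section 2.1 and for $r=1,2,3$, the polynomial $g_r(t)=t+\sum_{m=r}^{2r-1}e_m^*t^m$ is a smooth unfolding. For every fixed $k>r$,*
$$\mathcal I_r\big[\operatorname{Law}(g_r(t_1),\dots,g_r(t_k))\big]=\mathcal I_r[q]+\frac{B_{2r+1,2r+1}}{2N^{(4r+2)/3}}\,\mathcal I_r[L_r^2q]+O(N^{-(4r+4)/3}).\tag{23}$$
*In particular, the joint laws of the unfolded spacings, ratios and cross-ratios differ from their Airy limits by $O(N^{-2})$, $O(N^{-10/3})$ and $O(N^{-14/3})$, respectively.*

## 5. Lower Bounds

Let $g$ be any smooth unfolding. Composing it with a map that leaves the $r$th family invariant, we may assume $g(0)=0$. For $r\ge2$ we may also assume $g'(0)=1$. For $r=3$ we may further assume $g''(0)=0$, by passing to $g/(1+e_2g)$, which again satisfies (21).

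For $r=1$, the spacings of $g/g'(0)$ converge in law to the Airy spacings. So the distance from the Airy law can tend to zero only along subsequences on which $g'(0)\to1$.

In all cases it thus suffices to use (22) with $e_m=0$ for $m<r$ and $|e|\to0$. Write $e=e^*+e'$. The main term of (22) is affine in $e$. By (23), the deviation from $\mathcal I_r[q]$ is
$$\mathcal I_r\Big[\kappa_rL_r^2q+\sum_{m=r}^Je_m'L_mq\Big]+O\big(|e'|^2+\epsilon^2|e'|+\epsilon^{4r+4}\big).\tag{24}$$

The images of $L_r^2q,L_rq,\dots,L_Jq$ do not depend on $N$. If they are linearly independent, then for large $N$ the norm of (24) is at least
$$c\,(|\kappa_r|+|e'|)-C\epsilon^{4r+4}.\tag{25}$$
The same reasoning applies to the marginal law of one spacing. It remains to prove the independence.

### 5.1 A single spacing

Let $S=t_k-t_{k+1}$ in the Airy process. Suppose that the image of $\alpha L_1^2q+\sum_m\beta_mL_mq$ under $S$ vanishes. We have $D_mS=S\,H_{m-1}(t_k,t_{k+1})$, where $H_j$ is the complete symmetric polynomial of degree $j$. Testing against $S^l$ gives
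$$\alpha\,l+\sum_{m=1}^J\beta_m\frac{\langle S^lH_{m-1}\rangle}{\langle S^l\rangle}=0\qquad\text{for all }l\ge1.\tag{26}$$
We claim that, as $l\to\infty$,
$$\langle S^lH_j\rangle/\langle S^l\rangle\asymp l^{2j/3}.\tag{27}$$
The exponents $2j/3$ are distinct, and none equals $1$. So (27) forces all coefficients in (26) to vanish.

To prove (27) we first bound the tail of $S$ from below. Let $\mathcal K$ be $K_{\rm Ai}$ restricted to $(0,\infty)$. The density for having exactly $k$ points there, at $t_1,\dots,t_k$, is
$$\det(1-\mathcal K)\det\big[\mathcal K(1-\mathcal K)^{-1}(t_i,t_j)\big]\ge\det(1-\mathcal K)\det[K_{\rm Ai}(t_i,t_j)].$$
Place one point in each interval $[2is,(2i+1)s]$, $i=1,\dots,k$. On these intervals, as $s\to\infty$,
$$K_{\rm Ai}(t,t')=(1+o(1))\frac{\mathrm{Ai}(t)\mathrm{Ai}(t')}{\sqrt t+\sqrt{t'}} .$$
Cauchy's determinant gives $\mathbb P_{\rm Ai}(S>s)\ge e^{-Cs^{3/2}}$ for large $s$. With $\ell=l^{2/3}$ it follows that $\langle S^l\rangle\ge(c\ell)^l$.

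Consider the event
$$S\ge4\eta\ell,\qquad t_{k+1}\ge-\eta\ell,\qquad t_1\le C'\ell,$$
with $\eta=c/8$ and $C'$ large. Its complement makes an exponentially small contribution to $\langle S^l(1+|H_j|)\rangle/\langle S^l\rangle$. For $S<4\eta\ell$ this is immediate. For the other two conditions it follows from (11) and the Cauchy–Schwarz inequality, because $\langle S^{2l}(1+|H_j|)^2\rangle\le(C\ell)^{2l+2j}$.

On the event itself, $t_k\asymp\ell$ and $-\frac13\le t_{k+1}/t_k\le1$. Hence $H_j\asymp\ell^j$ there, which proves (27).

The polynomial $7a^3+b(48a^2-ab+4b^2)$ in (20) is bounded away from zero when $\max(a,b)=1$. Thus (25) is at least of order $N^{-2}$.

For the original levels, (1) shows that $dx/dy$ is proportional to $(1-ay)^{-3/2}(1-by)^{-1/2}$, and that $y=\zeta-\frac25(2a+b)\zeta^2+O(\zeta^3)$. Up to an affine map, $x$ is therefore the smooth unfolding
$$t-\frac{a+3b}{20}\,\epsilon^2t^2+O(\epsilon^4t^3).$$
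After any rescaling with $g'(0)\to1$, it has $|e'|\ge c\epsilon^2$. With $g'(0)=1$, the deviation (24) is $O(\epsilon^2)$. We have proved our second main result.

**Theorem 3.** *Fix $k\ge1$ and consider any case of Section 2.1. For every smooth unfolding $g$ in the sense of (21),*
$$\liminf_{N\to\infty}\,N^2\,\big\|\operatorname{Law}\big(g(t_k)-g(t_{k+1})\big)-p_k\big\|>0 .$$
*For the original levels, labelled from the edge,*
$$\inf_{\beta>0}\big\|\operatorname{Law}\big(\beta\,|x_k-x_{k+1}|\big)-p_k\big\|\asymp N^{-2/3}.$$

Constant factors are arbitrary in both statements. The lower bounds therefore also apply after rescaling to unit mean.

### 5.2 Ratios and cross-ratios

Let $r=2$ or $3$. The linear relations between $\mathcal I_r[L_r^2q],\mathcal I_r[L_rq],\dots,\mathcal I_r[L_Jq]$ form a finite-dimensional space that decreases with $k$. If independence failed for all $k$, there would be a single non-trivial relation
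$$\Big\langle\Big(\alpha D_r^2+\sum_{m=r}^J\beta_mD_m\Big)F\Big\rangle=0.\tag{28}$$
It would hold for all bounded invariant observables $F$ of finitely many levels to which (13) applies twice.

We test (28) on an invariant that approximates the position of the first level. Let $j\to\infty$, and put
$$T=(3\pi j/2)^{2/3},\qquad X=(X_0,\dots,X_3)=(t_1,t_j,t_{8j},t_{27j}).$$
The counting estimates of Section 3.1 and Chebyshev's inequality give $X_i+i^2T\to0$ in probability for $i=1,2,3$. Bennett's inequality shows that all moments of $X/T$ stay bounded. Thus $X/T\to X^*=(0,-1,-4,-9)$ in every $L^p$, $p<\infty$.

Define
$$R_2=\frac{X_0-X_1}{X_1-X_2},\qquad R_3=\frac{(X_0-X_1)(X_2-X_3)}{(X_0-X_2)(X_1-X_3)},\qquad\Xi=T\log\frac{R_r(X)}{R_r(X^*)} .$$
Then $\Xi\to\theta t_1$ in probability, with $\theta=1$ for $r=2$ and $\theta=3/4$ for $r=3$. Moreover,
$$D_m\log R_2=(X_0-X_2)H_{m-2}(X_0,X_1,X_2),$$
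$$D_m\log R_3=(X_1-X_2)(X_0-X_3)H_{m-3}(X_0,\dots,X_3).$$
These polynomials are homogeneous of degree $m-1$. For $m\ge r$ their values $\eta_m$ at $X^*$ are non-zero, since all monomials of $H_{m-r}$ have the same sign there.

For $F=f(\Xi)$ with $f\in C_c^\infty(\mathbb R)$ we obtain
$$T^{-m}\langle D_mF\rangle\to\eta_m\langle f'(\theta t_1)\rangle,\qquad T^{-2r}\langle D_r^2F\rangle\to\eta_r^2\langle f''(\theta t_1)\rangle .$$
The highest power of $T$ in (28) gives $\langle\alpha'f''(\theta t_1)+\beta'f'(\theta t_1)\rangle=0$ for all $f$, with $(\alpha',\beta')\neq(0,0)$. The characteristic function of $t_1$ would then vanish on a punctured neighbourhood of zero, which is impossible.

So independence holds for all large $k$, with a threshold that depends only on $J$, and hence only on $\delta$. The Appendix shows that $B_{55}$ and $B_{77}$ do not vanish at $(a,b)=(0,1)$ and $(1,0)$. The pair $(a,b)$ tends to these points when $\nu/n\to0$. Now (25) gives our last result.

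**Theorem 4.** *For each $\delta>0$ there is a $k_0$ with the following property. Let $r\in\{2,3\}$ and $k\ge k_0$, and let $N\to\infty$ with $B_{2r+1,2r+1}$ bounded away from zero. Then every smooth unfolding $g$ of exponent $\delta$ satisfies*
$$\liminf_{N\to\infty}N^{(4r+2)/3}\,\big\|\mathcal I_r[\operatorname{Law}(g(t_1),\dots,g(t_k))]-\mathcal I_r[q]\big\|>0 .$$
*The condition on $B_{2r+1,2r+1}$ holds for the Bessel process, and at both edges when $\nu/n\to0$.*

## 6. Conclusion

The rate $n^{-2/3}$ quoted in [16] is the true rate for soft edge spacings of the $\chi$GUE levels themselves. In the variable (1), the corrections of order $N^{-2/3}$ and $N^{-4/3}$ both disappear from the spacing distribution. The next one cannot be removed by any smooth unfolding. Its coefficient is negative, so to leading order the unfolded spacing is slightly stiffer than in the Airy process. Passing to ratios, and then to cross-ratios, gains a further factor $N^{-4/3}$ each time.

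We have not made the constants in the remainders explicit. The lower bounds do not cover unfoldings that vary on the scale of one spacing, and Theorem 4 does not settle the optimal rate for a single ratio. We expect the same exponents with massive flavours and in the orthogonal and symplectic classes, but we have not proved this.

## Appendix. The Coefficients $B_{jj}$

Differentiating (2) in both variables gives
$$\frac{u'(z)u'(w)}{(u(z)-u(w))^2}=\frac1{(z-w)^2}+\sum_{i,j\ge1}ijB_{ij}z^{i-1}w^{j-1}.$$
We multiply by $z^{-i}w^{-j}$, take residues with $|w|<|z|$, and pass to the variable $u$. With $[u^l]$ denoting a Laurent coefficient, this yields
$$ijB_{ij}=\sum_{l\ge1}l\,\big([u^l]z^{-i}\big)\big([u^{-l}]z^{-j}\big).$$

Write $\omega(y)=\sum_i\omega_iy^i$ and $\alpha_i=3\omega_i/(2i+3)$. By (1), $z^3=u^3\sum_i\alpha_iy^i$. For odd $j$ it follows that
$$B_{jj}=\frac1{j^2}\sum_{i=0}^{(j-1)/2}(j-2i)\gamma_i\gamma_{j-i},\qquad\sum_i\gamma_iy^i=\Big(\sum_i\alpha_iy^i\Big)^{-j/3}.\tag{A.1}$$
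In particular $B_{jj}$ is a polynomial in $a$ and $b$. For $j=3$,
$$B_{33}=\frac{-4\alpha_1^3+7\alpha_1\alpha_2-3\alpha_3}9=-\frac{2\,(7a^3+48a^2b-ab^2+4b^3)}{1125}.$$

At $(a,b)=(0,1)$ we have $\omega_i=1$, and at $(1,0)$ we have $\omega_i=i+1$. The finite sums (A.1) are then rational numbers with the following rounded values.

| $(a,b)$ | $B_{55}$ | $B_{77}$ |
|---|---|---|
| $(0,1)$ | $-3.373\times10^{-4}$ | $-2.440\times10^{-5}$ |
| $(1,0)$ | $-1.650\times10^{-3}$ | $-3.113\times10^{-4}$ |

As an independent check, let $\nu\to\infty$ at the outer edge. This gives the GUE, with $a=b=1$ and $N=8n$. Let $F_2$ be the Tracy–Widom distribution. For the distribution function of $t_1$, equations (15), (16) and (18) give the coefficients
$$\tfrac12B_{11}=-\tfrac3{10},\qquad B_{13}=\tfrac{39}{175},\qquad B_{15}+\tfrac12B_{33}=-\tfrac{568}{2625}$$
of $\epsilon^2F_2''$, $\epsilon^4tF_2''$ and $\epsilon^6t^2F_2''$, respectively. All three agree with Bornemann's expansion [9, Eq. (2.6)] when it is rewritten in the variable $t$.
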